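# Vanishing Tetrads in Bayes Nets with Binary Variables: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model, the tetrad differences between two sets of variables vanish for all parameter values exactly when the graph has a choke point. Danks and Glymour (2001) asserted the same for Bayes nets with binary variables. We show that the assertion is false, and we find the correct condition. After discarding variables that have no trek to the other set, the tetrads of a binary Bayes net vanish for all parameter values:

(1) with unrestricted tables, or with logistic or probit gates, if and only if the set of *all* choke points d-separates the two sets;

(2) with noisy-OR and noisy-AND gates, if and only if a strictly weaker separation condition holds; and

(3) with affine gates, if and only if there is a choke point.

These are cases of one theorem. It gives a necessary and sufficient condition, checkable in polynomial time, for any network in which each vertex has its own parameters and carries an unrestricted table, a gate with a nonconstant analytic link function, or a Cheng gate. When the condition fails, some tetrad difference is nonzero for almost all parameter values.

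## 1 INTRODUCTION

Vanishing tetrad differences are a standard source of evidence about unmeasured causes. For linear models their graphical meaning is given by the Tetrad Representation Theorem (Spirtes, *et al.*, 1993; Shafer, *et al.*, 1995), which Sullivant, *et al.* (2010) extended to minors of every size. Spirtes (2013) showed that the same conditions remain sufficient in nonlinear models, provided that the equations below the choke points are linear.

The main theorem of Danks and Glymour (2001) states that a choke point is necessary and sufficient in every binary Bayes net. Its proof treats a vertex that lies on all treks between two variables as d-separating them. But such a vertex can be a collider on another path, and a variable on that path can modify effects both above and below it. Section 4.1 gives a counterexample with six variables. The obvious repair is to demand a single d-separating vertex. That condition is sufficient, but section 4.3 shows that it is not necessary.

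Several special cases are understood. Binary star graphs induce tetrad constraints (Wermuth and Marchetti, 2014), and symmetric binary variables with only linear main effects behave much like linear systems (Wermuth, *et al.*, 2009). Quartet tests for bipartite noisy-OR networks (Jernite, *et al.*, 2013) and tensor rank conditions (Chen, *et al.*, 2024) use joint probability tables rather than covariances. We know of no earlier correct characterization of the vanishing tetrads of arbitrary binary Bayes nets, or of arbitrary logistic or noisy-OR networks.

We give one for each of these classes and for their mixtures. The idea of factoring a correlation along its choke points is due to Danks and Glymour, and a product formula for one binary mediator, averaged over covariates, appears in Lok and Bosch (2019). We determine exactly when such an average of products still has rank one. Section 2 states the result for unrestricted tables and proves sufficiency. Section 3 proves the general theorem, which supplies necessity.

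## 2 GENERAL RESULTS

Let $G$ be a finite directed acyclic graph with a variable $X_v\in\{0,1\}$ at each vertex. A vertex counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members; disjoint ancestral sets are independent. A *trek* between $a$ and $b$ is a pair of directed paths, its *sides*, from a common vertex to $a$ and to $b$. A side may have length zero.

Fix sets of vertices $A$ and $B$, and let $\Sigma=(\mathrm{Cov}(X_a,X_b))_{a\in A,\,b\in B}$. The tetrad differences are the $2\times2$ minors of $\Sigma$. We say that *the tetrads vanish* if $\operatorname{rank}\Sigma\le1$. Using correlations instead does not change the rank.

A member of either set with no trek to the other contributes a zero row or column, so we drop it from the set. If nothing remains, $\Sigma=0$. We then discard all vertices that are not ancestors of $A\cup B$. **This reduction is assumed throughout.**

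Let $T$ be the set of common ancestors of $A$ and $B$. A *choke point on the $B$ side* is a vertex on every directed path from $T$ to $B$, or equivalently on the $B$ side of every trek. Choke points on the $A$ side are defined likewise. This is the sided notion of the linear theorem. Let $Z$ be the set of all choke points of either side.

We add two childless *end vertices* $s_A$ and $s_B$, with parents $A$ and $B$ and real values

$$X_{s_A}=\sum_{a\in A}\alpha_aX_a,\qquad X_{s_B}=\sum_{b\in B}\beta_bX_b .$$

Their covariance is $\alpha^{\top}\Sigma\beta$. Thus the tetrads vanish exactly when this covariance is a function of $\alpha$ times a function of $\beta$.

Let $K$ be the set of descendants of $T$. A *$K$-parent* is a parent in $K$. The set $M$ of remaining vertices is ancestral, and we call its members *modifiers*. Every vertex outside $T$ is an ancestor of exactly one end vertex. This splits $K\setminus T$ into $K_A$ and $K_B$, with no edge between them, and splits $M$ into two ancestral sets $M_A$ and $M_B$.

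**Cut Lemma:** Let $U$ be an ancestral set containing $c$. Suppose that every directed path from $U$ to $v$ contains $c$. Then $E[X_v\mid X_U]=\kappa_0+\kappa_1X_c$ for constants $\kappa_0,\kappa_1$.

**Proof:** The case $v=c$ is trivial. Otherwise let $R$ be the set of vertices with a directed path to $v$ that avoids $c$. It is disjoint from $U$, and its parents lie in $R\cup\{c\}$. So the law of $X_R$ given $X_U$ depends only on $X_c$. Every function of a binary variable is affine. ∎

### 2.1 A TETRAD REPRESENTATION THEOREM FOR UNRESTRICTED TABLES

**Theorem 2.1.1:** The tetrads vanish in every binary Bayes net on $G$ if and only if $Z$ d-separates $s_A$ from $s_B$. Otherwise, some tetrad difference is nonzero for almost all conditional probability tables.

For disjoint $A$ and $B$, the condition says that $Z$ d-separates $A\setminus Z$ from $B\setminus Z$.

We use a standard test (Darwiche, 2009, Theorem 4.1): $Z$ d-separates two sets if and only if they are disconnected after we restrict to the ancestors of the three sets and delete all edges out of $Z$. Let $G^-$ be our graph, with the end vertices included and the edges out of $Z$ deleted. The condition of the theorem is that no path in $G^-$, ignoring directions, joins $s_A$ to $s_B$.

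**Lemma 2.1.2:** If $T$ contains a choke point, then the tetrads vanish in every binary Bayes net on $G$, and $s_A$ and $s_B$ are disconnected in $G^-$.

**Proof:** Say $c\in T$ is a choke point on the $B$ side. Let $U$ be the set of ancestors of $A$; it contains $c$. A directed path from $U$ to $s_B$ starts in $T$, and so contains $c$. The Cut Lemma gives $\alpha^\top\Sigma\beta=\kappa_1(\beta)\,\mathrm{Cov}(X_{s_A},X_c)$, so the tetrads vanish.

Let $R$ be the set of vertices with a directed path to $s_B$ that avoids $c$. It contains no ancestor of $s_A$, and its parents lie in $R\cup\{c\}$. A child of a member of $R$ is not an ancestor of $s_A$. It is therefore an ancestor of $s_B$ but not of $c$, and so lies in $R$. Hence $R$ is a union of components of $G^-$. ∎

Suppose now that $T$ contains no choke point. List the choke points on the $B$ side as $c_1,\dots,c_k$, in the order in which paths from $T$ meet them, and put $c_{k+1}=s_B$. The $j$-th *segment* consists of the vertices of $K_B$ that are ancestors of $c_j$ but, if $j>1$, not of $c_{j-1}$. Its *sink* is $c_j$. Its *source* is $T$ if $j=1$, and $\{c_{j-1}\}$ otherwise. The $A$ side is divided in the same way.

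An *internal edge* of a segment is an edge from a $K$-parent to one of its vertices. A *route* is a path of its internal edges from the source to the sink. Every vertex of $K_B$ lies on a path from $T$ to $s_B$, and every such path meets all the $c_j$. This and the corresponding fact for $K_A$ give the following.

- **(S1)** The $K$-parents of a vertex lie in its segment or in the source of that segment. Every internal edge lies on a route.
- **(S2)** Every vertex of a segment other than the sink is avoided by some route, since it is not a choke point.

The *central block* consists of $T$ and the first segment on each side. Each later segment is also a *block*. Let $N_A$ and $N_B$ be the blocks containing $s_A$ and $s_B$. Blocks are connected in $G^-$, and no edge of $G^-$ joins two of them. We also have:

- **(S3)** If a sink has only one $K$-parent, that parent is a choke point, and the sink is a block by itself.

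Fix the values of the modifiers. The *factor* $e_N$ of the central block is the conditional covariance of its two sinks. The factor of a later block, with source $\{c'\}$ and sink $c$, is

$$e_N=E[X_c\mid X_{c'}=1,X_M]-E[X_c\mid X_{c'}=0,X_M].$$

By (S1), $e_N$ depends only on the conditional distributions at the vertices of $N$, and on those modifiers that have a child in $N$.

**Theorem 2.1.3:** If $T$ contains no choke point, then

$$\alpha^\top\Sigma\beta=E\Big[\prod_N e_N(X_M)\Big].$$

**Proof:** Given $X_M$, the variables in $K$ form a Bayes net. Apply the Cut Lemma at $c_k,\dots,c_1$ in turn. It shows that $E[X_{s_B}\mid X_T,X_M]$ equals $E[X_{c_1}\mid X_T,X_M]$ times the factors of the later blocks on the $B$ side, plus a function of $X_M$. The same holds on the $A$ side. Since $K_A$ and $K_B$ are independent given $X_T$ and $X_M$,

$$\mathrm{Cov}(X_{s_A},X_{s_B}\mid X_M)=\prod_Ne_N.$$

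Finally, $E[X_{s_A}\mid X_M]$ and $E[X_{s_B}\mid X_M]$ are functions of the independent vectors $X_{M_A}$ and $X_{M_B}$. The law of total covariance gives the result. ∎

**Proof of sufficiency in Theorem 2.1.1:** By Lemma 2.1.2 we may assume that $T$ contains no choke point. The modifiers in different components of $G^-$ form disjoint ancestral sets, and each $e_N$ involves only modifiers in the component of $N$. So the expectation in Theorem 2.1.3 is a product over components. Only the component of $s_A$ involves $\alpha$, and only that of $s_B$ involves $\beta$. If these components differ, the tetrads vanish. ∎

Necessity is part of Corollary 3.1.2.

### 2.2 LATENT VARIABLES THAT ARE NOT BINARY

Danks and Glymour close by asking about binary measurements of continuous latent variables. For covariance tetrads and unrestricted conditional distributions, Theorem 2.1.1 settles the matter.

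**Corollary 2.2.1:** Let the variables in $A\cup B$ be binary, and let every other variable be binary or have at least four possible values, possibly a continuum. The tetrads vanish for all choices of conditional distributions if and only if the *binary* choke points d-separate $s_A$ from $s_B$.

**Proof:** The sufficiency proof uses only that the choke points at which we cut are binary. It does not use (S2) or (S3). So it applies with $Z$ replaced by the set of binary choke points.

For necessity, split each nonbinary vertex into two nonadjacent binary twins, each inheriting all its edges. A binary net on the split graph is a net on $G$ in which the split variables take four values. Directed paths project and lift, and either twin can replace the other. So the choke points of the split graph are exactly the binary choke points of $G$. A path from $s_A$ to $s_B$ that uses no edge out of these also lifts. Now apply Theorem 2.1.1 to the split graph. ∎

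## 3 BAYES NETS OF PARAMETRIC GATES

The *gate* at $v$ is the function $f_v=\Pr(X_v=1\mid\text{parents})$. We allow any mixture of three kinds, with separate parameters at each vertex.

*Tables.* The function $f_v$ is arbitrary, with values in $(0,1)$.

*Link gates.* Here $f_v=F_v(b_v+\sum_uw_{uv}X_u)$, where $F_v$ is a fixed nonconstant real-analytic function from an open interval to $(0,1)$. The gate is *affine* if $F_v''=0$, *exponential* if $F_v''=\gamma F_v'$ for a constant $\gamma\ne0$, and *general* otherwise. Logistic and probit gates are general. Noisy-OR ($F=1-e^{-t}$) and the noisy-AND of Danks and Glymour ($F=e^{-t}$) are exponential.

*Cheng gates* (Cheng, 1997). Each parent is labelled generative or preventive, and

$$f_v=\Big[1-\lambda_v\prod_{u\text{ gen.}}(1-w_{uv}X_u)\Big]\prod_{u\text{ prev.}}(1-w_{uv}X_u),\qquad \lambda_v,\,w_{uv}\in(0,1).$$

Tables and Cheng gates count as non-affine. End vertices count as affine, with weights $\alpha$ and $\beta$.

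The parameter space is open and connected, and covariances are analytic on it. So a quantity that is not identically zero is nonzero *generically*, that is, outside a closed null set. Finitely many generic conditions hold simultaneously. Sign restrictions on the weights, as in noisy-OR, select an open subset and change nothing.

Setting a weight to zero *deletes* its edge; for Cheng gates this is a limit. A quantity that is nonzero after some deletions is generically nonzero. Tables include the logistic gates, so deletions apply to them as well. We use two elementary facts.

- **(G1)** Delete all edges except those of one directed path, or of one trek whose sides share only their first vertex. Then the effect along the path, or the covariance across the trek, is generically nonzero. It is the product of the effects along the edges, times a variance in the case of a trek.
- **(G2)** Delete all but two edges into a non-affine gate $f$. Then the interaction $f(0,0)-f(0,1)-f(1,0)+f(1,1)$ is generically nonzero. Its mixed derivative in the two weights at zero is $F''(b)$ for a link gate, and $-\lambda$ or $1-\lambda$ for a Cheng gate.

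### 3.1 A TETRAD REPRESENTATION THEOREM FOR MIXED GATES

Suppose that $T$ contains no choke point. An affine vertex $v$ of a segment is *active* if the segment contains a non-affine vertex $z$ such that some directed path from $v$ to $z$ and some directed path from the source to $z$ have only $z$ in common. Otherwise $v$ is *inert*. An affine sink is always inert.

An *entry* is an edge $m\to v$ from a modifier into $K$. Each entry is discarded or assigned to a *terminal*, as follows.

(a) If $v$ is affine and inert, the entry is discarded.

(b) The entry gets a new terminal of its own if $v$ is a choke point with an exponential gate. It also does so if $v$ is a choke point with a Cheng gate, and either $m$ is preventive or all $K$-parents of $v$ are generative.

(c) If $v$ is a choke point with a Cheng gate, $m$ is generative, and all $K$-parents of $v$ are preventive, the entry goes to a new terminal $v^\circ$. All such entries at $v$ share this terminal.

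(d) Every other entry goes to the block containing $v$.

Every block counts as a terminal. A modifier *reaches* a terminal if a directed path from it ends with an entry assigned to that terminal. Let $H$ be the undirected graph on the terminals in which two are adjacent when some modifier reaches both.

**Theorem 3.1.1:** For any assignment of tables, link gates and Cheng gates, the tetrads vanish for all parameter values if and only if either $T$ contains a choke point, or $N_A$ and $N_B$ lie in different components of $H$. Otherwise $\operatorname{rank}\Sigma\ge2$ generically.

Constructing $H$ needs only reachability tests and tests for two disjoint paths into a common vertex, which are flow problems. So the criterion can be checked in polynomial time.

**Corollary 3.1.2:** The tetrads vanish for all parameter values:

1. when all gates are tables or general link gates, if and only if $s_A$ and $s_B$ are disconnected in $G^-$;
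2. when all gates are exponential, if and only if $s_A$ and $s_B$ are disconnected in $G^-$ after the further deletion of all edges from modifiers into choke points;
3. when all gates are affine, if and only if there is a choke point.

In each case, failure of the condition gives $\operatorname{rank}\Sigma\ge2$ generically.

**Proof of Corollary 3.1.2:** If $T$ contains a choke point, Lemma 2.1.2 covers all three cases. Assume it does not. In case 3 every entry is discarded, so $H$ has no edges, and $N_A\ne N_B$ exactly when there is a choke point.

In cases 1 and 2 every modifier reaches a terminal. Label each modifier with one terminal that it reaches, and label each vertex of $K$ with its block. The ends of any edge in the stated graph have labels that are equal or adjacent in $H$. So a path from $s_A$ to $s_B$ yields a path from $N_A$ to $N_B$.

Conversely, represent each new terminal, which is of type (b), by the tail of its entry. Blocks are connected in the stated graph, and terminals adjacent in $H$ are joined in it through a common modifier. So a path in $H$ yields a path in that graph. ∎

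### 3.2 SUFFICIENCY

For the rest of section 3 we assume that $T$ contains no choke point, since Lemma 2.1.2 handles the other case.

Let $c$ be a sink of a block $N$, let $P$ be its set of $K$-parents, and fix the modifiers. Then

$$e_N=\mu(f_c), \tag{3.2.1}$$

where $\mu$ is the following linear functional on functions $\phi$ of $X_P$. In a later block, $\mu(\phi)$ is the change in the conditional mean of $\phi$ when the source changes from 0 to 1. In the central block, it is the covariance of $\phi$ with the other sink. In both cases $\mu$ annihilates constants and does not involve the gate at $c$.

**Lemma 3.2.1:** Let $v$ be an affine vertex, other than an end vertex, in a segment of $N$. Then

$$e_N=E_0+\Big(b_v+\sum_{m\in M}w_{mv}X_m\Big)E_1,$$

where $E_0$ involves neither $b_v$ nor the entries at $v$, and $E_1$ involves no parameter of $v$. If $v$ is inert, then $E_1=0$. If $v$ is active, then $E_1$ is generically nonzero, even with all entries deleted.

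**Proof:** The form of $e_N$ follows because probabilities are affine in the gate at $v$. Fix the modifiers. Let $h_z(s,\xi)$ be the mean of $X_z$ when the source has value $s$, the edges into $v$ are removed, and $X_v$ is set to $\xi$. Let $c$ be the sink of the segment. Up to a nonzero constant, $E_1$ is obtained from $h_c(s,1)-h_c(s,0)$ by taking the difference in $s$ or, in the central block, the covariance with the other sink.

Suppose that $v$ is inert. We show by induction that each $h_z$ is a function of $s$ plus a function of $\xi$; this gives $E_1=0$. The claim is clear for $v$ and for the source, and it passes to an affine $z$ by linearity.

Let $z$ be non-affine, and regard the source as one vertex $\sigma$. With the edges into $v$ removed, every vertex of the segment descends from $v$ or $\sigma$. By inertness and Menger's theorem, some $y\ne z$ lies on all paths from $\{v,\sigma\}$ to $z$.

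- If $y$ is $v$ or $\sigma$, then $h_z$ depends on only one of its arguments.
- Otherwise, every path to $z$ from a proper ancestor of $y$ also contains $y$, since that ancestor descends from $v$ or $\sigma$. The Cut Lemma gives $h_z=\kappa_0+\kappa_1h_y$.

This completes the induction.

Suppose that $v$ is active. Keep only the two paths in the definition and a path from $z$ to $c$. In the central block, start the source path at its last vertex $t$ in $T$, and also keep a path from $t$ to the other sink. By (G1) and (G2), $E_1$ is then a product of generically nonzero quantities, one of which is the interaction at $z$. ∎

For a block $N$, let $g_N$ be $e_N$ with all entries not assigned to $N$ deleted. For a terminal of type (b), let $g_\tau$ be $e^{\gamma w_{mv}X_m}$ for an exponential gate and $1-w_{mv}X_m$ for a Cheng gate. For type (c), let

$$g_{v^\circ}=\frac{1-\lambda_v\Gamma}{1-\lambda_v},$$

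where $\Gamma=\prod(1-w_{mv}X_m)$ over the generative modifier parents of $v$.

**Lemma 3.2.2:** $\alpha^\top\Sigma\beta=E\big[\prod_\tau g_\tau\big]$, where the product is over all terminals.

**Proof:** Start from Theorem 2.1.3. By Lemma 3.2.1, discarded entries do not affect $e_N$. By (3.2.1), the gate at a sink matters only up to adding a function of the modifiers.

An exponential link is a constant plus a multiple of $e^{\gamma t}$, so each entry at such a sink contributes a separate factor $e^{\gamma wX_m}$. At a Cheng sink, each preventive entry contributes a factor $1-wX_m$. If all $K$-parents are generative, the leading 1 in the bracket can be dropped, and each generative entry contributes such a factor too. If all $K$-parents are preventive, the bracket $1-\lambda_v\Gamma$ is itself a factor. ∎

**Proof of sufficiency in Theorem 3.1.1:** For each component of $H$, the modifiers that reach it form an ancestral set. These sets are disjoint, and hence independent. So the expectation in Lemma 3.2.2 is a product over components. If $N_A$ and $N_B$ lie in different components, then $\alpha$ and $\beta$ occur in different factors. ∎

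### 3.3 THE RANK OF A BLOCK

For necessity we may replace every table by a logistic gate. This leaves $H$ unchanged and passes to a submodel. We assume that this has been done.

The first lemma applies the doubled-graph argument of Sullivant, *et al.* (2010) to binary gates.

**Lemma 3.3.1:** Suppose that two sets $A'$ and $B'$ are joined by a trek and have no choke point on either side. Then their covariance matrix generically has rank at least 2.

**Proof:** Take a reversed copy and a forward copy of $G$, with an edge from each reversed vertex to its forward copy. Treks correspond to paths from the reversed $A'$ to the forward $B'$. By Menger's theorem there are treks $(L_i,R_i)$ between $a_i\in A'$ and $b_i\in B'$, for $i=1,2$, with $L_1\cap L_2=R_1\cap R_2=\emptyset$. Choose them with least total length. Then $L_i$ and $R_i$ share only their first vertex.

Suppose that $L_1$ met $R_2$ and $L_2$ met $R_1$. Restarting the four paths at these meeting points would give a shorter pair. So we may assume that $L_2\cap R_1=\emptyset$.

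Delete all edges outside the two treks. The ancestors of $a_2$ are now $L_2$, and those of $b_1$ are $R_1$. Hence $\mathrm{Cov}(X_{a_2},X_{b_1})=0$. By (G1), the two diagonal covariances are generically nonzero. So the minor is generically nonzero. ∎

We next consider weak internal edges. For an internal edge $u\to v$, let the *slope* $\psi_{uv}$ be $\partial f_v/\partial w_{uv}$, evaluated at $X_u=1$ with all internal weights into $v$ equal to zero. It is a function of the modifier parents of $v$. At an end vertex, $\psi=1$. For a link gate,

$$\psi_{uv}=F_v'\Big(b_v+\sum_mw_{mv}X_m\Big).$$

For a Cheng gate, let $\Gamma$ and $\Theta$ be the products of $1-w_{mv}X_m$ over the generative and the preventive modifier parents. Then

$$\psi_{uv}=\lambda_v\Gamma\Theta\quad(u\text{ generative}),\qquad \psi_{uv}=-(1-\lambda_v\Gamma)\Theta\quad(u\text{ preventive}).$$

These formulas show that slopes are generically nonzero. At a non-affine gate, they also show that changing any one modifier parent generically changes every slope.

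Define a polynomial $p_N$ in the internal weights of $N$. For a later block, it is the sum over routes of the product of the weights on the route. For the central block,

$$p_N=\sum_{t,t'\in T}\mathrm{Cov}(X_t,X_{t'})\,L_tR_{t'},$$

where $L_t$ and $R_{t'}$ are the corresponding sums over the routes from $t$ on the $A$ side and from $t'$ on the $B$ side.

**Lemma 3.3.2:** Let $h$ be an integer function that is zero on the source of each segment of $N$ and strictly increases along internal edges. Replace each internal weight $w_{uv}$ by $\varepsilon^{h(v)-h(u)}w_{uv}$. Then, as $\varepsilon\downarrow0$,

$$e_N=\varepsilon^{n}p_N(w\psi)+O(\varepsilon^{n+1}),$$

where $(w\psi)_{uv}=w_{uv}\psi_{uv}$ and $n$ is the sum of $h$ over the sinks of $N$.

**Lemma 3.3.3:** For generic parameters in $T$, every internal edge of $N$ occurs in $p_N$, and $p_N$ is irreducible.

**Proof of Lemma 3.3.2:** Fix the modifiers and two values $s,s'$ of the source of a segment. Write $\Delta$ for the difference between expectations under $s$ and $s'$. Couple the two runs by using one uniform random number per vertex. Changing $X_u$ changes $f_v$ by $O(\varepsilon^{h(v)-h(u)})$. By induction, the runs disagree at a binary vertex $v$ with probability $O(\varepsilon^{h(v)})$.

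Expand $f_v=\sum_S\kappa_S\prod_{u\in S}X_u$ over sets $S$ of $K$-parents. The coefficient $\kappa_S$ vanishes when any weight from $S$ does. Therefore

$$\kappa_S=O\Big(\prod_{u\in S}\varepsilon^{h(v)-h(u)}\Big),\qquad \kappa_{\{u\}}=\varepsilon^{h(v)-h(u)}\big(w_{uv}\psi_{uv}+O(\varepsilon)\big).$$

The coupling gives $\Delta\prod_{u\in S}X_u=O(\varepsilon^{\min_{u\in S}h(u)})$. So the terms with $|S|\ge2$ contribute $O(\varepsilon^{h(v)+1})$, and

$$\Delta X_v=\sum_u\varepsilon^{h(v)-h(u)}w_{uv}\psi_{uv}\,\Delta X_u+O(\varepsilon^{h(v)+1}).$$

At an end vertex this holds exactly. Iterating gives the sum over routes, which proves the lemma for a later block. For the central block, take the covariance over $X_T$ of the resulting expansions of the conditional means of the two sinks. ∎

**Proof of Lemma 3.3.3:** Let $T_A$ and $T_B$ be the sets of vertices of $T$ with a child in $K_A$ and in $K_B$. Every vertex of $T$ is an ancestor of both sets. By (G1), the covariance matrix between $T_A$ and $T_B$ generically has no zero row or column. Distinct routes, or pairs of routes, give distinct monomials. So by (S1) every internal edge occurs in $p_N$.

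A path from $T$ to $s_B$ leaves $T$ through $T_B$, and likewise on the $A$ side. So a choke point between $T_A$ and $T_B$ would be a choke point in $T$ between $A$ and $B$. By Lemma 3.3.1, their covariance matrix generically has rank at least 2.

Suppose that $p_N=p'p''$. Since $p_N$ has degree one in each variable, the two factors use disjoint sets of variables. Any variable of $p'$ then shares a monomial of $p_N$ with any variable of $p''$.

Order a segment topologically as $v_1,\dots,v_r$. Let $C_i$ be the set of its internal edges that run from the source or $v_1,\dots,v_{i-1}$ to $v_i,\dots,v_r$. A route uses exactly one edge of $C_i$, so all of $C_i$ belongs to one factor. For $i<r$, some route avoids $v_i$ by (S2), so $C_i\cap C_{i+1}\neq\emptyset$. Thus all internal edges of a segment belong to one factor.

This settles later blocks. In the central block, a proper factorization would have to separate the two sides. The polynomials $L_t$ for $t\in T_A$ are linearly independent, and so are the $R_{t'}$ for $t'\in T_B$. Such a factorization would therefore force the covariance matrix between $T_A$ and $T_B$ to have rank one, a contradiction. ∎

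We now let binary *inputs* act on a block. An input is of one of two kinds. It may be an entry assigned to the block, in which case its value is that of the modifier. Or it may be a *switch* at an affine vertex, whose value selects one of two freely chosen weight vectors for the internal edges into that vertex. Entries that are not inputs are deleted.

**Theorem 3.3.4:** The following hold generically for every block $N$.

(i) With no input, $g_N\ne0$. With one entry as input, $g_N(0)\ne g_N(1)$.

(ii) Let the inputs $x,y$ be two entries with different tails, or an entry and a switch at an end vertex. Then the $2\times2$ matrix $g_N(x,y)$ is nonsingular.

**Proof:** (i) The leading term $p_N(w\psi)$ is nonzero. An entry at a non-affine vertex changes the slopes into that vertex, and so changes the coefficient of every monomial passing through it. An entry at an affine vertex is covered by Lemma 3.2.1, since that vertex is active.

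(ii) *Step 1: both inputs act at one vertex $v$, which is affine or a sink.* Both inputs are then entries. Let $w$ and $w'$ be their weights.

If $v$ is affine, it is active, and Lemma 3.2.1 gives the determinant $-ww'E_1^2$.

If $v$ is a non-affine sink, rule (d) leaves two possibilities. Either its gate is a general link gate, or it is a Cheng gate with $K$-parents of both labels and both entries are generative. Keep only one internal edge $u\to v$, choosing a preventive one in the Cheng case. The leading term of $g_N(x,y)$ is then a nonzero constant times $\psi_{uv}(x,y)$.

- For a link gate, the determinant of $F'(b+wx+w'y)$ has mixed derivative $F'F'''-(F'')^2$ at $w=w'=0$. This is not identically zero, because $F''/F'$ is not constant.
- For a Cheng gate, the determinant is $-\lambda_vww'$.

In the remaining steps, Step 1 does not apply. So if an input acts at a sink, the other input acts at a different vertex of $N$. By (S3), that sink has at least two $K$-parents.

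*Step 2: each input is a switch, or an entry at a non-affine vertex that is not a sink.* Write the two weight vectors of a switch as $(w_u)$ and $(r_uw_u)$. Fix the $r_u$, and all parameters other than the internal weights, at generic values. The leading term $p_{xy}$ of $g_N(x,y)$ is $p_N$ with its variables rescaled by nonzero constants, so it is irreducible.

If the determinant vanished identically, we would have $p_{00}p_{11}=p_{10}p_{01}$. By unique factorization, $p_{00}$ would be proportional to $p_{10}$ or to $p_{01}$.

But changing one input multiplies different monomials by different numbers. If the input is not at a sink, monomials through its vertex change, while by (S2) some monomial avoids that vertex and does not change. If it is a switch at a sink, routes with different last edges acquire different factors $r_u$. So the determinant is not identically zero.

*Step 3: the general case.* Replace each entry at an affine vertex by a switch. Replace each entry at a sink by a switch too, making that sink a linear combination of its $K$-parents, like an end vertex. The graph is unchanged, so Lemmas 3.3.2 and 3.3.3 and Step 2 apply. The modified matrix is therefore generically nonsingular. We restore the true gates and entries one at a time, sinks first.

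*Restoring an entry $x$ at a sink $c$.* By (3.2.1), the matrix to be examined is $\mu_y(f_c(\cdot,x))$. For $u\in P$, put $\delta_u=(\mu_0(X_u),\mu_1(X_u))$. The following hold generically.

1. The vectors $\delta_u$ span $\mathbb R^2$, because the matrix with a switch at $c$ is nonsingular.
2. $\mu_0(X_u)\ne0$ for every $u\in P$, by (G1).
3. $\mu_0((X_u-X_{u'})^2)\ne0$ for some $u,u'\in P$.

To prove the third, take a shortest path from the source to $P$ or, in the central block, a shortest trek between $P$ and the other sink. It contains just one member $u$ of $P$, since otherwise it could be shortened. Delete all other edges. Any other $u'\in P$ is now independent of the remaining variables, and we may take its mean $\pi$ to differ from $1/2$. The quantity in question is then $(1-2\pi)\mu_0(X_u)\ne0$.

Fix the parameters outside $c$ so that 1–3 hold, and write $w_u$ for the internal weights into $c$.

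Suppose first that $c$ has a general link gate. Put

$$\ell_y=\mu_y\Big(\sum_uw_uX_u\Big),\qquad q_y=\mu_y\Big(\big(\sum_uw_uX_u\big)^2\Big).$$

Let $b_0$ be the bias of $c$, and let $b_1$ be the bias plus the weight of the entry. Then

$$g_N(x,y)=F'(b_x)\ell_y+\tfrac12F''(b_x)q_y+O(|w|^3).$$

The cubic part of the determinant is

$$\tfrac12\big[F'(b_0)F''(b_1)-F'(b_1)F''(b_0)\big]\,(\ell_0q_1-\ell_1q_0).$$

The bracket is generically nonzero, because $F''/F'$ is not constant. Suppose that $\ell_0q_1=\ell_1q_0$. By 1, the linear forms $\ell_0$ and $\ell_1$ are independent, so $q_0=\ell_0\sum_u\rho_uw_u$ for constants $\rho_u$. Comparing coefficients of $w_u^2$ and using 2 gives $\rho_u=1$. Comparing coefficients of $w_uw_{u'}$ then gives

$$2\mu_0(X_uX_{u'})=\mu_0(X_u)+\mu_0(X_{u'})$$

for all $u\neq u'$. This contradicts 3.

Suppose instead that $c$ has a Cheng gate. Then both labels occur in $P$, and the entry is generative, with weight $w_0$. The $\delta_u$ are nonzero and not all parallel. So some generative $u$ and some preventive $u'$ have $\det(\delta_u,\delta_{u'})\ne0$. By the slope formulas, the coefficient of $w_uw_{u'}$ in the determinant is $-\lambda_cw_0\det(\delta_u,\delta_{u'})$, which is nonzero.

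*Restoring an entry $x$, of weight $w_0$, at an active affine vertex $v$.* All non-affine gates are now back in place. By Lemma 3.2.1, row $x$ of the matrix is $E_0+(b_v+w_0x)E_1$, where $E_0,E_1\in\mathbb R^2$. The vector $E_1$ is generically nonzero and involves no parameter of $v$.

The determinant is $w_0\det(E_0,E_1)$. If it vanished identically, $E_0$ would be parallel to $E_1$ for every choice of internal weights into $v$. The matrix with a switch at $v$ would then be singular, contrary to what we have shown. ∎

### 3.4 NECESSITY

**Proof of necessity in Theorem 3.1.1:** Suppose that $N_A$ and $N_B$ lie in one component of $H$. If $N_A=N_B$, there are no choke points, and Lemma 3.3.1 applies. Otherwise let

$$N_A=\tau_0,\ \tau_1,\ \dots,\ \tau_r=N_B$$

be a shortest path in $H$. No modifier reaches three of these terminals, since that would give a shortcut.

For $i=1,\dots,r$, choose a modifier $m_i$ that reaches $\tau_{i-1}$ and $\tau_i$ and has no proper descendant that does so. Choose a directed path from $m_i$ to each of the two terminals. A modifier after the first on such a path reaches only one $\tau_j$: it cannot reach both $\tau_{i-1}$ and $\tau_i$, and $m_i$ reaches no third terminal of the list.

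It follows that the $m_i$ are distinct and occur on these paths only as starting points. Paths to different terminals share no other modifier. If the two paths to one terminal share a modifier, reroute one of them so that they coincide from their first meeting onward.

Delete every other edge whose tail is a modifier. The $m_i$ are now independent roots. Given their values, the paths to different terminals are independent. Lemma 3.2.2 therefore gives

$$\Sigma=\kappa\,Q_0D_1Q_1D_2\cdots Q_{r-1}D_rQ_r. \tag{3.4.1}$$

The terms are as follows.

- $D_i$ is the positive diagonal matrix holding the distribution of $X_{m_i}$.
- For $0<i<r$, $Q_i$ is the $2\times2$ matrix $E[g_{\tau_i}\mid X_{m_i},X_{m_{i+1}}]$.
- $Q_0$ is the $|A|\times2$ matrix of coefficients of $\alpha$ in $E[g_{N_A}\mid X_{m_1}]$. The $2\times|B|$ matrix $Q_r$ is defined likewise.
- $\kappa$ is the product of the factors of all other terminals. It is generically nonzero by Theorem 3.3.4(i), since a new terminal with its entries deleted has factor 1.

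We show that each $Q_i$ generically has rank 2. By (G1), an unbranched path of modifiers has a nonsingular transition matrix, and so does not alter ranks. For $Q_0$ and $Q_r$, the claim is then Theorem 3.3.4(ii), with a switch at the end vertex.

Let $0<i<r$, and suppose that the two paths to $\tau_i$ share no modifier. They end in entries with different tails, so $\tau_i$ is not of type (b). If it is a block, Theorem 3.3.4(ii) applies. If it is $v^\circ$, the determinant of its factor is $-\lambda_vww'/(1-\lambda_v)^2\neq0$.

Suppose finally that the two paths merge at a modifier with gate $f$. Apart from nonsingular transition matrices, $Q_i$ is the matrix $\kappa_0+\kappa_1f(x,y)$. Here $\kappa_1$ is generically nonzero, by (G1) together with Theorem 3.3.4(i) or the formula for a new terminal. Writing $\iota$ for the interaction of $f$, the determinant is

$$\kappa_1\,(\kappa_0\,\iota+\kappa_1\det f).$$

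If $f$ is affine, then $\iota=0$, and $\det f$ is a nonzero multiple of the product of its two weights. Otherwise $\iota\ne0$ by (G2). In that case fix the other parameters generically, and let the weight of the entry into $\tau_i$ tend to zero. Then $\kappa_1$ tends to zero through nonzero values, while $\kappa_0$ tends to a nonzero limit. So the determinant is nonzero for small nonzero weights.

These finitely many generic conditions hold simultaneously, and (3.4.1) then has rank 2. Hence some $2\times2$ minor of $\Sigma$ is not identically zero, and it is generically nonzero in the full model. ∎

This completes the proofs of Theorems 3.1.1 and 2.1.1.

## 4 COUNTEREXAMPLES

The following examples show that the three criteria of Corollary 3.1.2 are distinct, and that the criterion for tables cannot be reduced to a single d-separating vertex. In each, $A=\{I_1,I_2\}$ and $B=\{J_1,J_2\}$.

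### 4.1 FAILURE OF THE CHOKE POINT CRITERION

Take the edges

$$I_1\to C,\quad I_2\to C,\quad C\to J_1,\quad C\to J_2,\quad W\to C,\quad W\to J_2 .$$

Every trek between $A$ and $B$ passes through $C$ on the $B$ side. Let $I_1$, $I_2$ and $W$ be independent fair bits. Put $C=I_1$ if $W=1$ and $C=I_2$ if $W=0$, and put $J_1=C$ and $J_2=CW$. Then

$$\Sigma=\begin{pmatrix}1/8&1/8\\1/8&0\end{pmatrix},\qquad\det\Sigma=-\frac1{64}.$$

The determinant is a polynomial in the table entries, so it is nonzero for almost all strictly positive tables as well. This refutes Theorem 2.1.3 and Corollary 2.1.1 of Danks and Glymour (2001). The step that fails is the d-separation claim: conditioning on $C$ opens the path $I_2\to C\leftarrow W\to J_2$.

By Corollary 3.1.2, this tetrad is also generically nonzero for logistic gates. It vanishes for noisy-OR gates, because $W\to C$ is an edge from a modifier into a choke point.

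### 4.2 FAILURE FOR NOISY-OR GATES

In the previous graph, replace $I_2\to C$ by $I_2\to Y\to C$, and replace $W\to C$ by $W\to Y$. The only choke point is still $C$, so the tetrad vanishes for affine gates. But the path

$$I_2\to Y\leftarrow W\to J_2$$

survives the deletions in Corollary 3.1.2(2). So the tetrad is generically nonzero for noisy-OR gates, and also for noisy-AND gates.

### 4.3 FAILURE OF THE SINGLE SEPARATOR CRITERION

Take the edges

$$I_i\to C_1\to C_2\to C_3\to J_j\qquad(i,j=1,2),$$

$$W\to C_1,\quad W\to C_3,\quad W'\to C_2,\quad W'\to J_2 .$$

Only the $C_i$ lie on all directed paths from $A$ to $B$, and none of them d-separates $A$ from $B$. Given $C_1$ or $C_2$, the path $I_1\to C_1\leftarrow W\to C_3\to J_1$ is open. Given $C_3$, the path $I_1\to C_1\to C_2\leftarrow W'\to J_2$ is open.

Yet $Z=\{C_1,C_2,C_3\}$ does d-separate $A$ from $B$, so the tetrad vanishes for all tables. Explicitly, let $e_2(W')$, $e_3(W)$ and $e_{J_j}(W')$ be the effects of $C_1$ on $C_2$, of $C_2$ on $C_3$, and of $C_3$ on $J_j$. Then

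$$\mathrm{Cov}(I_i,J_j)=E\big[\mathrm{Cov}(I_i,C_1\mid W)\,e_3(W)\big]\cdot E\big[e_2(W')\,e_{J_j}(W')\big].$$

## 5 COMMENTS

One direction of the linear theorem survives for binary variables: for generic parameters, vanishing tetrads imply a choke point. The converse holds when a choke point is a common ancestor, as in the one-factor model, and when there are no modifiers. Elsewhere it can fail, so a search procedure that applies the linear criterion to binary data may reject a true graph.

The correct criterion also depends on the gates. When all vertices share one analytic link function, Corollary 3.1.2 leaves exactly three possibilities, according as the link is affine, exponential or neither. On the graph of section 4.1, for example, a single tetrad distinguishes noisy-OR gates from generic logistic gates without any measurement of $C$ or $W$.

Our results concern rank one and do not characterize larger vanishing minors. They do not cover parameters shared between vertices. Corollary 2.2.1 does not cover variables with exactly three values, or parametric families of continuous latent variables.

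## References

Chen, Z., *et al.* (2024). Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.

Cheng, P. W. (1997). From covariation to causation: A causal power theory. *Psychological Review*, 104, 367–405.

Danks, D., and Glymour, C. (2001). Linearity properties of Bayes nets with binary variables. *Proceedings of UAI 2001*. arXiv:1301.2263.

Darwiche, A. (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Jernite, Y., Halpern, Y., and Sontag, D. (2013). Discovering hidden variables in noisy-or networks using quartet tests. *Advances in Neural Information Processing Systems*, 26, 2355–2363.

Lok, J. J., and Bosch, R. J. (2019). Causal organic indirect and direct effects: Closer to Baron and Kenny, with a product method for binary mediators. arXiv:1903.04697.

Shafer, G., Kogan, A., and Spirtes, P. (1995). A generalization of the tetrad representation theorem. *Preliminary Papers of the Fifth International Workshop on Artificial Intelligence and Statistics*.

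Spirtes, P. (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. *Proceedings of UAI 2013*. arXiv:1309.7004.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 1665–1685.

Wermuth, N., and Marchetti, G. M. (2014). Star graphs induce tetrad correlations: For Gaussian as well as for binary variables. *Electronic Journal of Statistics*, 8, 253–273.

Wermuth, N., Marchetti, G. M., and Cox, D. R. (2009). Triangular systems for symmetric binary variables. *Electronic Journal of Statistics*, 3, 932–955.
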